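# The Minimax Regret of Micro- and Macro-F1 in Adversarial Online Multi-Label Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online multi-label classification under micro- and macro-averaged criteria, with no statistical assumption on the data stream. The learner competes with a finite class of classifiers on streams where every label occurs in at least a fixed fraction of the rounds. For both micro-F1 and macro-F1, we show that the limiting minimax regret, in the worst case over the class and the fraction, is an explicit constant $\epsilon^*=0.1147\ldots$. The constant is attained by a new algorithm, dynamic cost voting (DCV), which combines ordinary cost-sensitive online learners. The matching lower bound needs only two classifiers and one change from an ambiguous phase to an easy or a noisy one. In contrast, every algorithm with vanishing regret on i.i.d. streams can be forced to have regret arbitrarily close to 1. When the best micro-F1 is $f$, DCV can also guarantee $f^2-o(1)$ with high probability, and the exponent is optimal. Finally, we characterize the continuous label-based criteria that admit vanishing regret, under natural monotonicity conditions. They are exactly those optimized by a fixed weighted Hamming loss.

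## 1 Introduction

In online multi-label classification (OMLC), a learner predicts a set of labels for each arriving instance and then observes the true set. Different applications evaluate the predictions differently, so the learner should adapt to the criterion in use. Chu, Huang and Lin [8] do this for *example-based* criteria, which add up one cost per round, by converting the cost into label weights. They leave open how to handle micro- and macro-averaged criteria. These include micro-F1 and macro-F1, two of the most widely reported measures in multi-label learning.

In the batch setting, label weights are enough: F1 is maximized by minimizing a weighted Hamming loss whose weights depend on the optimal score [12, 15]. On an i.i.d. stream that score can be estimated along the way [5, 11]. On an arbitrary stream it depends on examples that have not yet arrived, and past predictions cannot be revised. The goal of this work is to determine how much this costs.

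We formalize the problem and discuss related work in Section 2. In Section 3, we derive dynamic cost voting (DCV), which runs one cost-sensitive learner for each candidate score and lets them vote. Against a finite class, and on streams whose label frequencies are bounded below, its micro- or macro-F1 is within $\epsilon^*+o(1)$ of the best in the class, where $\epsilon^*=0.1147\ldots$. We prove that no algorithm achieves a smaller constant. We also show that consistency on i.i.d. streams is incompatible with any nontrivial worst-case regret bound.

Section 4 gives two generalizations. The first concerns problems in which even the best micro-F1 is small, so that an additive bound says little. No constant fraction of the best score can be guaranteed there, and we determine what can. The second shows that F1 is no special case. Among continuous criteria satisfying natural monotonicity conditions, vanishing regret is possible only when fixed label weights already solve the problem.

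## 2 Preliminaries and Related Work

In round $t=1,\dots,T$, the learner receives a feature $\mathbf x_t$, makes a possibly randomized prediction $\hat{\mathbf y}_t\in\{0,1\}^K$, and observes $\mathbf y_t\in\{0,1\}^K$. The horizon $T$ is known. Unless stated otherwise, the stream is arbitrary but fixed in advance. For label $k$, let

$$P_k=\sum_t \mathbf y_t[k],\qquad A_k=\sum_t\hat{\mathbf y}_t[k],\qquad B_k=\sum_t\mathbf y_t[k]\,\hat{\mathbf y}_t[k].$$

The two criteria of main interest are

$$\text{micro-F1}=\frac{2\sum_kB_k}{\sum_k(P_k+A_k)},\qquad \text{macro-F1}=\frac1K\sum_k\frac{2B_k}{P_k+A_k}.$$

(The two names are interchanged in [8].) We call a stream *$\pi$-dense* if $P_k\ge\pi T$ for every $k$. This condition prevents a handful of rounds from deciding the score.

Fix one of the two criteria and a class $\mathcal H$ of classifiers. Write $\hat F$ for the learner's score, $F(h)$ for the score of $h$, and $F^*=\max_{h\in\mathcal H}F(h)$. The *minimax regret* is

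$$V_T(\mathcal H,\pi)=\inf_{\text{algorithms}}\ \sup_{\pi\text{-dense streams}}\ \mathbb E\,[F^*-\hat F].$$

Several online algorithms optimize such criteria on i.i.d. streams, including threshold tuning for F1 [5] and methods for general confusion-matrix metrics [11, 18]. Kotłowski et al. [11] point out that some assumption on the stream is needed for general metrics. Kar et al. [10] allow adversarial streams, but their regret re-evaluates the current model on past data instead of scoring the predictions actually made. Yan et al. [17] run several cost-sensitive learners in parallel and select among them. DCV has the same architecture with a different way of combining the learners.

Online learning with non-additive objectives has also been studied in general [9, 16]. The best action in hindsight can be unattainable for ratio objectives [13] and under sample-path constraints [14]. Our lower bounds use the same device as those works, a common first phase with different continuations. Relaxed benchmarks can be reached through Blackwell approachability [2, 3, 4], and our voting rule is an approachability strategy with the multiplicative update of [7]. To our knowledge, the optimal guarantees for F1 and the characterization of the learnable criteria are new.

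## 3 Dynamic Cost Voting

In this section, we first recall the connection between F1 and label weights. We then give a voting framework whose guarantee is determined by a scalar inequality, solve that inequality, and show that the result is optimal. All proofs are in Appendix A.

### 3.1 From F1 to Label Weights

For a *level* $f\in[0,1]$ and $\mathbf h,\mathbf y\in[0,1]^K$, define

$$U_f(\mathbf h,\mathbf y)=2\langle\mathbf h,\mathbf y\rangle-f\,(\|\mathbf h\|_1+\|\mathbf y\|_1).$$

We use the same notation for scalars. Micro-F1 is at least $f$ exactly when $\sum_tU_f(\hat{\mathbf y}_t,\mathbf y_t)\ge0$. Moreover, $U_f=2(1-f)\|\mathbf y\|_1-c_f$, where $c_f$ is the weighted Hamming loss that charges $2-f$ per false negative and $f$ per false positive [15].

A *base learner* for level $f$ is any online learner for the example-based cost $c_f$. Its predictions $\mathbf h_t$ may lie in $[0,1]^K$. It has regret at most $R\ge0$ if

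$$\sum_tU_f(\mathbf h_t,\mathbf y_t)\ge\sum_tU_f(h(\mathbf x_t),\mathbf y_t)-R\qquad\text{for all }h\in\mathcal H .$$

For finite $\mathcal H$, exponential weights gives $R\le K\sqrt{2T\ln|\mathcal H|}$ [6]. If $F^*$ were known, the base learner for level $F^*$ would therefore have vanishing micro-F1 regret on $\pi$-dense streams. The whole difficulty is that this one number is unknown.

### 3.2 General Voting Framework

We aim for a score $g(f)$ whenever the class reaches level $f$, simultaneously for all $f$.

**Definition.** A *certificate* consists of a 2-Lipschitz function $g:[0,1]\to[0,1]$ with $g(0)=0<g(1)$, a function $\kappa:[0,1]\to[0,3]$, and a function $\alpha:[0,1]\to[0,1]$, such that

$$U_{g(f)}(\alpha(q),q)\ \ge\ \kappa(f)\,U_f(h,q)\qquad\text{for all }f,q,h\in[0,1].\tag{1}$$

One may read $\alpha(q)$ as the rate at which to predict a label that is present with probability $q$. The algorithm needs no such probabilities, and $\alpha$ appears only in its analysis.

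> **Algorithm 1: Dynamic Cost Voting**
>
> *Parameters:* a certificate and an integer $n\ge2$. For $j=1,\dots,n$, set $f_j=j/n$, $g_j=g(f_j)$, $\kappa_j=\kappa(f_j)$ and $w_j=1$.
>
> In each round:
>
> 1. Obtain a prediction $\mathbf h_j$ from the base learner for each level $f_j$.
> 2. For each label $k$, predict $\hat{\mathbf y}[k]=1$ with probability
> $$\mathbf p[k]=\min\Big\{1,\ \frac{\sum_jw_j\kappa_jf_j\,\mathbf h_j[k]}{\sum_jw_jg_j}\Big\}.$$
> 3. Receive $\mathbf y$ and update the base learners.
> 4. Set $X_j=\kappa_jU_{f_j}(\mathbf h_j,\mathbf y)-U_{g_j}(\hat{\mathbf y},\mathbf y)$ and $w_j\leftarrow w_j\big(1+\frac{X_j}{8Kn}\big)$.

A round takes $O(nK)$ time beyond the base learners. The quantity $X_j$ measures how far DCV falls behind its goal for level $j$. The vote ensures that it does not fall behind on weighted average.

**Lemma 1.** *In every round and for every $\mathbf y\in\{0,1\}^K$, we have $\sum_jw_j\,\mathbb E[X_j]\le0$, where the expectation is over $\hat{\mathbf y}$.*

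**Theorem 2.** *Suppose every base learner has regret at most $R$, and let $P=\sum_kP_k>0$. With probability at least $1-\delta$, the micro-F1 of DCV satisfies*

$$\hat F\ \ge\ g(F^*)-\frac{34}n-\frac{9R+16Kn\ln(n/\delta)}{P}.$$

*This holds even if $(\mathbf x_t,\mathbf y_t)$ depends on the predictions of earlier rounds.*

For macro-F1, we run a separate copy of DCV on each label.

### 3.3 Choosing the Certificate

Define

$$\phi(s)=1+\frac{s^2}2+s\,\frac{s^2+2}{s^2-2},\qquad \epsilon^*=\frac1{\min_{s>\sqrt2}\phi(s)}=0.1147\ldots\tag{2}$$

**Lemma 3.** *There is a certificate with $g(f)=f^2$, and there is a certificate with $g(f)=\max\{f-\epsilon^*,0\}$.*

The first certificate uses $\alpha(q)=q$. The second never predicts a label of probability below about $0.057$, always predicts one above about $0.268$, and randomizes in between. Randomization replaces the single threshold of the batch solution.

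### 3.4 Minimax Regret

The following theorem is our main result.

**Theorem 4.** *For every $K\ge1$, the following hold for both micro-F1 and macro-F1.*

1. *For every finite $\mathcal H$ and every $\pi>0$,*
$$V_T(\mathcal H,\pi)\le\epsilon^*+O\Big(\frac{\ln T+\sqrt{\ln|\mathcal H|}}{\pi\sqrt T}\Big).$$
2. *There are a class $\mathcal H_2$ of two classifiers and a constant $\pi_0>0$ such that, for all $0<\pi\le\pi_0$,*
$$\lim_{T\to\infty}V_T(\mathcal H_2,\pi)=\epsilon^*.$$

The hard streams begin with instances whose labels are present with probability about $0.14$. If unpredictable positives follow, these labels should all have been predicted. If easy positives follow, none of them should have been. The best compromise predicts about 18% of them and loses $\epsilon^*$ in either case.

An algorithm designed for i.i.d. streams cannot make this compromise.

**Proposition 5.** *For either criterion, suppose an algorithm has expected regret at most $o(1)$ against $\mathcal H_2$ on every i.i.d. stream with positive label probabilities. Then for every $\eta>0$ there is $\pi>0$ such that, for all large $T$, its expected regret on some $\pi$-dense stream is at least $1-\eta$.*

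## 4 Generalization to Small Scores and Other Criteria

### 4.1 Relative Guarantees

With many labels, F1 scores below $\epsilon^*$ do occur, as on the two largest label sets in [8]. One would then prefer a guarantee relative to $F^*$.

Call a nondecreasing $g:[0,1]\to[0,1]$ *attainable in expectation* if, for every finite $\mathcal H$ and $\pi>0$, some algorithm has $\mathbb E\hat F\ge g(F^*)-o(1)$ uniformly over $\pi$-dense streams. Call it *attainable with high probability* if instead $\hat F\ge g(F^*)-o(1)$ holds with probability $1-o(1)$.

**Theorem 6.** *Consider micro-F1 with any $K\ge1$.*

1. *The function $f^2$ is attainable with high probability. Every $g$ attainable with high probability satisfies $g(f)=O(f^2)$ as $f\to0$.*
2. *Let $\Sigma(g)=\sum_{j\ge0}4^jg(4^{-j})$. If $\Sigma(g)\le1/4$, then $g$ is attainable in expectation. If $g$ is attainable in expectation, then $\Sigma(g)\le53$.*

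In expectation, a small multiple of $f/\ln^2(e/f)$ is therefore attainable, while no positive multiple of $f/\ln(e/f)$ is. In particular, there is no constant competitive ratio for the score. The F1 *loss* behaves better: since $1-f^2\le2(1-f)$, DCV asymptotically incurs at most twice the best micro-F1 loss.

### 4.2 Criteria That Admit Vanishing Regret

Let $\rho_k$, $\mathrm{fn}_k$ and $\mathrm{fp}_k$ be the fractions of rounds in which label $k$ is present, is a false negative, and is a false positive. A *label-based criterion* is a function $\psi$ of $C=(\rho_k,\mathrm{fn}_k,\mathrm{fp}_k)_{k=1}^K$, defined when all $\rho_k\in(0,1)$. Larger values are better. We call $\psi$ *regular* if:

- it is bounded and continuous;
- it is nonincreasing in each $\mathrm{fn}_k$ and $\mathrm{fp}_k$, and increases strictly when both decrease for some $k$;
- for fixed frequencies, only error-free predictions maximize it.

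We call $\psi$ *learnable* if, for every finite $\mathcal H$ and $\pi>0$, some algorithm has expected $\psi$-regret at most $o(1)$, uniformly over streams with all $\rho_k\in[\pi,1-\pi]$.

For $\theta\in(0,1)^K$, let $r_k(C)=(1-\theta_k)\mathrm{fn}_k+\theta_k\mathrm{fp}_k$ be the weighted error on label $k$. The two constant predictions have weighted errors $(1-\theta_k)\rho_k$ and $\theta_k(1-\rho_k)$.

**Theorem 7.** *A regular criterion $\psi$ is learnable if and only if there is $\theta\in(0,1)^K$ such that, for all $C,C'$ with the same label frequencies,*

$$r_k(C)\le\min\{r_k(C'),\,(1-\theta_k)\rho_k,\,\theta_k(1-\rho_k)\}\ \text{ for all }k\quad\Longrightarrow\quad\psi(C)\ge\psi(C').\tag{3}$$

Near error-free predictions, (3) forces the exchange rate $(\partial\psi/\partial\mathrm{fp}_k)/(\partial\psi/\partial\mathrm{fn}_k)$ to be constant wherever it is defined. For F1 and the Jaccard index, this rate equals the Jaccard index. For balanced accuracy it is $\rho/(1-\rho)$, and for the G-mean it is the ratio of true positives to true negatives. None of the four is therefore learnable, whether micro- or macro-averaged.

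## 5 Conclusion

We studied whether cost-sensitive OMLC extends to micro- and macro-averaged criteria on arbitrary streams. For regular criteria, vanishing regret is possible only when fixed label weights suffice. For micro- and macro-F1, with finite classes and label frequencies bounded below, the worst-case limiting regret is exactly $\epsilon^*$. DCV attains it by a reduction to example-based learners.

Two questions remain open. One is the exact minimax regret of other criteria, such as the G-mean. The other is how the F1 regret decreases when the labels are known to be frequent, since our lower bound is for small $\pi$.

## Appendix A. Proof of Lemmas and Theorems

Throughout, we write $\epsilon=\epsilon^*$ and $z_+=\max\{z,0\}$.

### A.1 Proof of Lemma 1

Fix a label $k$ and let

$$\Delta(p,q)=\sum_jw_j\big[U_{g_j}(p,q)-\kappa_jU_{f_j}(\mathbf h_j[k],q)\big].$$

This function is affine in each argument, and (1) gives $\Delta(\alpha(q),q)\ge0$ for every $q$. By the minimax theorem, some $p^*\in[0,1]$ has $\Delta(p^*,0)\ge0$ and $\Delta(p^*,1)\ge0$.

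We have $\Delta(p,0)=\sum_jw_j\kappa_jf_j\mathbf h_j[k]-p\sum_jw_jg_j$. Hence $\mathbf p[k]$ is the largest $p\in[0,1]$ with $\Delta(p,0)\ge0$, and in particular $\mathbf p[k]\ge p^*$. The function $\Delta(\cdot,1)$ has positive slope $\sum_jw_j(2-g_j)$, so $\Delta(\mathbf p[k],1)\ge0$ as well. Summing $\Delta(\mathbf p[k],\mathbf y[k])\ge0$ over the labels proves the lemma. ∎

### A.2 Proof of Theorem 2

Let $\xi=1/n\le1/2$. Since $|U_f|\le2K$, we have $|X_j|/(8Kn)\le\xi$, so the weights stay positive. By Lemma 1, $\sum_jw_j$ is a supermartingale starting at $n$. With probability at least $1-\delta$, all final weights are therefore at most $n/\delta$. Using $\ln(1+z)\ge z-\xi|z|$ for $|z|\le\xi$, we obtain for every $j$

$$\sum_t\big(X_{j,t}-\xi|X_{j,t}|\big)\le D:=8Kn\ln(n/\delta).$$

Take $j=\lfloor nF^*\rfloor$. If $j=0$, then $g(F^*)\le2/n$ and the claim is trivial. Otherwise write $U_t=U_{f_j}(\mathbf h_{j,t},\mathbf y_t)$ and $\hat U_t=U_{g_j}(\hat{\mathbf y}_t,\mathbf y_t)$. Both are at most $2\|\mathbf y_t\|_1$, so each satisfies $|U|\le4\|\mathbf y_t\|_1-U$. It follows that

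$$X_{j,t}-\xi|X_{j,t}|\ge\kappa_j(1+\xi)U_t-(1-\xi)\hat U_t-16\xi\|\mathbf y_t\|_1 .$$

Because $F^*\ge f_j$, the regret bound gives $\sum_tU_t\ge-R$. Hence

$$\sum_t\hat U_t\ge-(9R+32\xi P+2D).$$

The left side equals $(\hat F-g_j)\sum_k(P_k+A_k)$. The theorem follows from $\sum_k(P_k+A_k)\ge P$ and $g_j\ge g(F^*)-2/n$. ∎

### A.3 Proof of Lemma 3

For $g(f)=f^2$, take $\kappa(f)=2f$ and $\alpha(q)=q$. The difference of the two sides of (1) is $2q^2-2fh(2q-f)$. It is affine in $h$, and equals $2q^2$ at $h=0$ and $2(q-f)^2$ at $h=1$. So (1) holds.

For the second certificate, we first locate $\epsilon$. The function

$$\phi(s)=1+s+\frac{s^2}2+\frac2{s-\sqrt2}+\frac2{s+\sqrt2}$$

is strictly convex on $(\sqrt2,\infty)$. We have $\phi'(2)=-3$, $0<\phi'(9/4)<0.24$ and $8.72<\phi(9/4)<8.73$. The minimizer $s^*$ and the minimum therefore satisfy

$$2<s^*<9/4,\qquad 8.66\le1/\epsilon\le8.73.\tag{4}$$

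**Construction.** Put $u=2q\in[0,2]$. Let $u_1\in(\epsilon,\frac12+\epsilon)$ be the solution of $2\epsilon u=(1-\epsilon-u)^2$ in that interval. Set $\alpha(q)=a(u)$, where

$$a(u)=\begin{cases}0,&u\le\epsilon,\\[2pt] \dfrac{2\epsilon u}{(1-\epsilon-u)^2},&\epsilon<u\le u_1,\\[8pt] 1,&u>u_1.\end{cases}$$

For $f\le\epsilon$, take $g=\kappa=0$, which makes (1) trivial. For $f>\epsilon$, take $g=f-\epsilon$ and $\kappa=(g+\beta)/f$, where

$$c=\frac{4\epsilon}{(1-2\epsilon)^2},\qquad \beta=\begin{cases}c\,(f-2\epsilon)_+,&f\le\frac12+\epsilon,\\ \min\{\epsilon/(1-f),\,2\},&f>\frac12+\epsilon.\end{cases}$$

In both cases $(1-f)\beta\le\epsilon$ and $\beta\le2$. In the first case this uses $4(f-2\epsilon)(1-f)\le(1-2\epsilon)^2$. Consequently

$$0\le\kappa=1+\frac{\beta-\epsilon}f\le1+\beta\le3 .$$

After maximizing over $h$, inequality (1) becomes

$$G(u):=a(u)(u-g)+\frac{\beta u}2-\kappa\,(u-f)_+\ \ge0\qquad(0\le u\le2).$$

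**Case 1: $u\le f$.** The inequality is immediate unless $\epsilon<u<g$. In that range we need $2a(u)(g-u)/u\le\beta$. With $z=g-u\in(0,f-2\epsilon)$,

$$\frac{2a(u)(g-u)}u\le\frac{4\epsilon z}{(1-f+z)^2}.$$

The right side increases for $z\le1-f$ and never exceeds $\epsilon/(1-f)$. If $f\le\frac12+\epsilon$, then $f-2\epsilon\le1-f$, so the right side is at most its value $c(f-2\epsilon)$ at $z=f-2\epsilon$.

It remains to see that the left side is at most 2. For $u\ge\frac12$ this follows from $a\le1$. For $u<\frac12$, the right side is at most $4\epsilon/(1-\epsilon-u)<2$.

**Case 2: $f\le u\le u_1$ and $f\le2\epsilon$.** Here $\beta=0$. With $z=u-f$, we need

$$a(u)\ge\frac g{g+\epsilon}\cdot\frac z{z+\epsilon}.$$

The function $z/(z+\epsilon)$ is log-concave and $g+z=u-\epsilon$. The right side is therefore at most $\big(\frac{u-\epsilon}{u+\epsilon}\big)^2$. Writing $u=\epsilon s^2/2$ and using $1/\epsilon\le\phi(s)$ gives

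$$\sqrt{a(u)}=\frac s{1/\epsilon-1-s^2/2}\ge\frac{s^2-2}{s^2+2}=\frac{u-\epsilon}{u+\epsilon}.$$

**Case 3: $2\epsilon<f\le u\le u_1$.** Write $f=\epsilon(2+v)$ and $u=\epsilon x$ with $x=2+v+d$. Then $d\ge0$ and $0<v<4$, and

$$\frac{G}{\epsilon}=a\,(d+1)+\frac{c\epsilon}2\,vx-\kappa d,\qquad \kappa=\frac12+\frac{(c+\frac12)v}{v+2},\qquad a=\frac{2x}{(m-x)^2},$$

where $m=1/\epsilon-1\le7.73$. By (4), $5.5(c+\frac12)\le7.1$ and $5.5\,c\epsilon/2\ge0.24$.

Two applications of the AM–GM inequality give $1-1.55/x\le0.2(x-0.55)$ and

$$0.2\,(x-0.55)(m-x)^2\le0.2\cdot\tfrac4{27}\cdot7.18^3<11.$$

Together they show that $5.5\,a\ge x-1.55$. Substituting these bounds,

$$\frac{5.5\,G}{\epsilon}\ge d^2-b_1d+b_0,\qquad b_1=\frac{2.6+5.92v-1.24v^2}{v+2},\qquad b_0=0.45+1.48v+0.24v^2 .$$

This quadratic in $d$ is positive, because for $0<v<4$

$$(v+2)^2(4b_0-b_1^2)=0.44+0.096v+0.7216v^2+24.4416v^3-0.5776v^4>0 .$$

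**Case 4: $u\ge\max\{f,u_1\}$.** Here $G$ is affine in $u$, and it is nonnegative at the left endpoint by the earlier cases. At the right endpoint, $G(2)=2[(1-g)-\kappa(1-f)]$. This is nonnegative because

$$\kappa(1-f)\le(1+\beta)(1-f)\le1-f+\epsilon=1-g.\qquad∎$$

### A.4 Streams Used in the Lower Bounds

A *scenario* is a finite list of phases $(\ell_i,\mathbf q_i)$ with lengths $\ell_i>0$ and probability vectors $\mathbf q_i\in[0,1]^K$. It generates a random stream. The $T$ rounds are divided among the phases in proportion to their lengths, and in phase $i$ each label $k$ is present independently with probability $\mathbf q_i[k]$. The features are deterministic. A *rule* specifies a number $a_i[k]\in[0,1]$ for each phase and label.

An algorithm induces a random rule, in which $a_i[k]$ is the fraction of phase $i$ where it predicts label $k$. We use three facts.

**(S1)** After multiplication by $\sum_i\ell_i/T$, the counts $P_k$, $A_k$ and $B_k$ differ from

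$$\sum_i\ell_i\mathbf q_i[k],\qquad\sum_i\ell_ia_i[k],\qquad\sum_i\ell_ia_i[k]\mathbf q_i[k]$$

by $O(T^{-1/2})$ in $L^2$, uniformly over algorithms. Indeed, $\mathbf y_t$ is independent of the past and of $\hat{\mathbf y}_t$. Up to rounding, the differences are therefore normalized sums of bounded martingale differences.

**(S2)** If two scenarios have the same total length and share their initial phases and features, the induced rule on those phases has the same law in both. In the F1 constructions, we equalize total lengths by appending a phase of probability 0, where predicting can only lower the score.

**(S3)** If all expected label frequencies exceed $\pi$, the stream is $\pi$-dense with probability $1-o(1)$. A guarantee for all fixed $\pi$-dense streams thus holds for the random stream up to $o(1)$. The same applies to upper bounds on the frequencies.

In the F1 constructions, all labels have the same probability $q_i$ in phase $i$. Define

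$$\Phi(a)=\frac{2\sum_i\ell_ia_iq_i}{\sum_i\ell_i(a_i+q_i)} .$$

By (S1), up to $o(1)$ in probability, micro-F1 is $\Phi$ of the rule averaged over the labels, and macro-F1 is the average of $\Phi$ over the labels. Predicting in a phase of probability 1 increases $\Phi$. Predicting in phases of probability at most $q'$ cannot raise $\Phi$ above the larger of $2q'$ and its value without those predictions.

The class $\mathcal H_2=\{h_1,h_2\}$ is defined on the features $\{0,1,2\}$. Classifier $h_i$ predicts all labels on feature $i$ and none otherwise. Whenever we use $\mathcal H_2$, the first phase has feature 1, a phase of probability 1 has feature 2, and all other phases have feature 0.

### A.5 Proof of Theorem 4

**Part 1.** Apply Theorem 2 with the second certificate of Lemma 3, exponential weights as base learners, $n=\lceil\sqrt T\rceil$ and $\delta=1/T$. For micro-F1, use $P\ge\pi KT$. For macro-F1, apply the case $K=1$ to each label and average. The average of the best per-label scores is at least $F^*$.

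**Part 2.** Let $s=s^*$, and put

$$q=\frac{\epsilon s^2}4,\qquad\sigma=\frac{s^2-2}{s^2+2},\qquad\nu=\frac{\sigma s}2,\qquad a^*=\sigma^2 .$$

By (4), $q<1/3<\sigma<\nu$. The identity $\epsilon\phi(s)=1$ reads $1-2q=\epsilon(1+s/\sigma)$. Hence

$$M:=(1-2q)\nu-q=\epsilon\,\frac s2\Big(\sigma+\frac s2\Big)>0 .$$

We use two scenarios, both beginning with the phase $(1,q)$. Let $a$ be the value of a rule on that phase.

*Scenario L* continues with the phase $((\sigma-q)/q',\,q')$, for a small $q'>0$ chosen below. The total positive mass is $\sigma$. Classifier $h_1$ scores $2q/(1+\sigma)$. The rule scores at most $\max\{F_L(a),2q'\}$, where $F_L(a)=2aq/(\sigma+a)$. Let

$$r_L(a)=\frac{2q}{1+\sigma}-F_L(a).$$

*Scenario U* continues with the phase $((\nu-q)/2,\,1)$. Classifier $h_2$ scores $1-q/\nu=2q+M/\nu$. The rule scores at most $(2aq+\nu-q)/(\nu+a)=2q+M/(\nu+a)$. Let

$$r_U(a)=\frac M\nu-\frac M{\nu+a}.$$

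At $a^*$ the two regrets agree:

$$r_L(a^*)=2q\,\frac{1-\sigma}{1+\sigma}=\epsilon,\qquad r_U(a^*)=\frac{M\sigma^2}{\nu(\nu+\sigma^2)}=\epsilon .$$

Choose $\lambda\in(0,1)$ so that

$$\mu:=\lambda\,\frac{2q\sigma}{(\sigma+a^*)^2}=(1-\lambda)\frac M{(\nu+a^*)^2},$$

and let $r=\lambda r_L+(1-\lambda)r_U$. Then

$$r'(a)=\mu\Big[\Big(\frac{\nu+a^*}{\nu+a}\Big)^2-\Big(\frac{\sigma+a^*}{\sigma+a}\Big)^2\Big].$$

This has the sign of $(\nu-\sigma)(a-a^*)$. Thus $r$ decreases strictly up to $a^*$ and increases afterwards, with minimum $\epsilon$.

Now fix $q'>0$ with $2q'\le\min\{F_L(a^*/2),\ r(a^*/2)-\epsilon\}$. Replacing $F_L$ by $\max\{F_L,2q'\}$ changes $r$ only on $[0,a^*/2]$, and by at most $2q'$. So for every $a\in[0,1]$, the $\lambda$-mixture of the regrets in the two scenarios is at least $\epsilon$.

Apply this to the label-averaged rule for micro-F1, and to each label for macro-F1. By (S1) and (S2), every algorithm has expected regret at least $\epsilon-o(1)$ in one of the two scenarios. Let $\pi_0$ be half the smaller of their label frequencies. Then (S3) gives $\liminf_T V_T(\mathcal H_2,\pi)\ge\epsilon$ for $\pi\le\pi_0$, and Part 1 gives the matching upper bound. ∎

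### A.6 Proof of Proposition 5

Consider the i.i.d. scenario with the single phase $(1+\sqrt q,\,q)$. Its score $\Phi(a)=2aq/(a+q)$ is uniquely maximized at $a=1$, which is the rule of $h_1$. Vanishing regret therefore forces the induced rule to tend to 1 in probability, for every label.

Now consider the scenario $(1,q),(\sqrt q,1)$. By (S2), the induced rule still tends to 1 on the first phase. The learner's expected score is thus at most $2(q+\sqrt q)+o(1)$, while the score of $h_2$ tends to $2/(2+\sqrt q)$. Take $q$ small and apply (S3). ∎

### A.7 Proof of Theorem 6

**Part 1.** Theorem 2 and Lemma 3 show that $f^2$ is attainable with high probability.

Conversely, let $g$ be attainable with high probability. We may assume that $g_0=g(f_0)>0$ for some $f_0<1$, since otherwise there is nothing to prove. Choose $Z$ with $2Z/(1+2Z)>f_0$. Use the class $\mathcal H_2$, fix $q\in(0,\frac12)$, and let $a$ be the label-averaged rule on a first phase $(1,q)$.

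If the next phase is $(Zq,1)$, the score of $h_2$ tends to a limit above $f_0$, while $\Phi\le2(1+Z)q/a$. Hence $a\le Lq$ with probability $1-o(1)$, where $L=4(1+Z)/g_0$ does not depend on $q$.

If the next phase is $((1-q)/q^2,\,q^2)$, the score of $h_1$ tends to $q$, while $\Phi\le2aq+2q^2$. By (S2), we conclude that $g(q/2)\le2(L+1)q^2$.

**Part 2, sufficiency.** We guess the level at random, as in the classify-and-select method [1]. Choose $j\ge0$ with probability $4^{j+1}g(4^{-j})$, and act arbitrarily with the remaining probability. Run the base learner for level $f=4^{-j-1}$, and round its predictions at random.

By Section 3.1 and martingale concentration, the expected score is at least $f-o(1)$ whenever $F^*\ge f$, uniformly in $j$. If $F^*\in(4^{-j-1},4^{-j}]$, the choice $j$ alone contributes $g(4^{-j})-o(1)\ge g(F^*)-o(1)$ to $\mathbb E\hat F$. If $F^*=0$, then $g(F^*)=0$.

**Part 2, necessity.** Fix $N$, and let phase $i$ be $(2^i,4^{-i})$ with feature $i$. For $j=1,\dots,N$, scenario $j$ runs the phases $N,N-1,\dots,j$. It then runs a phase of small probability $q'$ and feature 0 that brings the total positive mass to $2^j$. The class contains, for each $j$, the classifier that predicts all labels on feature $j$ and none otherwise. Its score in scenario $j$ tends to $4^{-j}$.

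For a rule $a$, put

$$z_j=2^{-j}\sum_{i\ge j}a_i2^i,\qquad b_j=2^j\sum_{i\ge j}a_i2^{-i}.$$

Then $b_j\le\min\{z_j,2\}$ and $z_{j-1}\ge2z_j$. In scenario $j$,

$$\Phi\le4^{-j}\,\frac{2b_j}{1+z_j}+2q'.$$

The term $2b_j/(1+z_j)$ is at most $2z_j$ when $z_j\le1$, and at most $4/z_j$ when $z_j>1$. Summing two geometric series, these terms total at most $4+8=12$.

By (S2), the rules induced in all $N$ scenarios can be coupled to agree on their common phases. Taking expectations, then letting $T\to\infty$ and $q'\to0$, gives

$$\sum_{j=1}^N4^jg(4^{-j-1})\le12 .$$

Since $N$ is arbitrary and $g\le1$, we get $\Sigma(g)\le1+4+48=53$. ∎

### A.8 Proof of Theorem 7

**Sufficiency.** For each label $k$, run randomized exponential weights with the cost defining $r_k$. The experts are the $k$-th coordinates of the classifiers in $\mathcal H$ and the two constants. With probability $1-o(1)$, the premise of (3) then holds up to $o(1)$, where $C$ belongs to the learner and $C'$ to any $h\in\mathcal H$.

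The pairs $(C,C')$ with common frequencies in $[\pi,1-\pi]$ form a compact set. Continuity and (3) therefore give $\psi(C)\ge\psi(C')-o(1)$ uniformly. Since $\psi$ is bounded, the expected regret is at most $o(1)$.

**Necessity.** We use scenarios of total length 1 with all frequencies in $(0,1)$. A rule determines $C$ through the sums in (S1). It is *optimal* if it maximizes $\psi$ among the rules of its scenario. For $\theta\in[0,1]^K$, a *$\theta$-rule* has $a_i[k]=1$ whenever $\mathbf q_i[k]>\theta_k$, and $a_i[k]=0$ whenever $\mathbf q_i[k]<\theta_k$.

Every optimal rule is a $\theta$-rule for some $\theta$. Otherwise we could move some predictions of one label to a phase of higher probability, which would decrease both kinds of error. For a scenario $S$, let $\Theta(S)$ be the set of $\theta$ for which some $\theta$-rule is optimal. This set is closed, by compactness of the set of rules.

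*Step 1: one $\theta$ serves all scenarios.* By compactness, it suffices to show that $\Theta(S_1),\dots,\Theta(S_N)$ intersect for any finitely many scenarios.

Fix $n\ge2$. Form a prefix of total length $1/n$ with $n+1$ equal phases, in which all labels have probability $0,1/n,\dots,1$ in turn. Let $S_j^n$ be this prefix followed by $S_j$ scaled by $1-1/n$. Use the features $\mathbf x_t=t/T$. Let $h_j$ implement an optimal rule for $S_j^n$, by predicting each label on the appropriate initial fraction of each phase.

Run an algorithm with vanishing regret against $\{h_1,\dots,h_N\}$. In $S_j^n$, no rule scores more than the rule of $h_j$. By (S1) and (S3), the distance from the induced rule to the set of optimal rules therefore tends to 0 in probability.

Let $O_j$ be the compact set of restrictions of these optimal rules to the prefix. By (S2) and a union bound, the induced prefix rule approaches all the sets $O_j$ simultaneously in probability. Hence the $O_j$ have a common point.

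So there are optimal rules for $S_1^n,\dots,S_N^n$ that agree on the prefix. Their thresholds differ by at most $1/n$ in each coordinate, since otherwise a prefix probability would lie strictly between two of them. Let $n\to\infty$ along a subsequence on which the thresholds and the rules on each $S_j$ converge. The thresholds have a common limit $\theta$. The limiting rules are $\theta$-rules, and they are optimal for the $S_j$ by continuity. This proves Step 1.

*Step 2: $\theta\in(0,1)^K$.* Take two equal phases in which all labels have probabilities $\eta$ and $1-\eta$. As $\eta\to0$, the optimal score tends to that of error-free predictions. If some $\theta_k\in\{0,1\}$, every $\theta$-rule errs on label $k$ in half of the rounds. A limit of optimal $\theta$-rules then contradicts the last regularity condition.

*Step 3: condition (3).* Let $C,C'$ satisfy its premise. By continuity, we may first multiply all errors of $C$ by a factor slightly below 1.

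Fix $k$. In the plane of false and true positives, consider the convex hull of $(0,0)$, $(1-\rho_k,\rho_k)$, and the two points given by $C$ and $C'$. After the scaling, the point of $C$ is the unique minimizer of $r_k$ on this hull.

Follow the upper boundary of the hull from $(0,0)$ to $(1-\rho_k,\rho_k)$, including any initial vertical edge. Turn each edge with increments $(\Delta_0,\Delta_1)$ into a phase of length $\ell=\Delta_0+\Delta_1$ and probability $q=\Delta_1/\ell$. A common refinement of these phases over all labels is a scenario with frequencies $\rho_k$.

The probabilities decrease along the boundary, and $r_k$ changes by $\ell(\theta_k-q)$ along an edge. Thus the edges before the point of $C$ have $q>\theta_k$, and those after it have $q<\theta_k$. The only $\theta$-rule therefore yields $C$, and it is optimal by Step 1.

Every boundary point is attained by some rule, and the point of $C'$ lies on or below the boundary. Monotonicity of $\psi$ now gives $\psi(C)\ge\psi(C')$. ∎
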